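# Smoothing fast iterative hard thresholding with arbitrary extrapolation coefficients: exact convergence conditions and rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Bian and Xue introduced the smoothing fast iterative hard thresholding (SFIHT) algorithm for box-constrained $\ell_0$ regularized problems with a nonsmooth convex loss. They proved that its accumulation points are local minimizers if the smoothing parameter decays like $k^{-\sigma}$ with $\sigma\in[1/2,1]$ and the extrapolation coefficients satisfy a damping condition. First, we remove the damping condition. The conclusion holds for all coefficients allowed by the algorithm and all $\sigma\in(0,1]$, with rate $O(k^{-\min\{\sigma,1-\sigma\}})$ when $\sigma<1$. Second, we show that this range and this rate are optimal, whichever rule selects the trial coefficients. The obstruction is the safeguard of SFIHT, and it also disproves the rate $O(\ln k/k)$ stated for that algorithm. Finally, for a variant without the safeguard, we give a necessary and sufficient convergence condition for regular damping sequences, and the rate $O(1/k)$ for a whole band of coefficients.

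**Keywords:** cardinality penalty · smoothing method · extrapolation · local minimizer · convergence rate

## 1 Introduction

The subject of this paper is the problem
$$
\min\ F(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n:l\le x\le u\},\tag{1.1}
$$
where $\lambda>0$, $-\infty\le l_i\le0\le u_i\le\infty$ and $l_i<u_i$. The loss $f:\mathbb R^n\to\mathbb R$ is convex, possibly nonsmooth, and level bounded on $\mathcal X$. Sparse least absolute deviation and quantile regression are typical instances. The problem is NP-hard in general, so algorithms usually aim at local minimizers. For smooth losses, iterative hard thresholding finds one [9, 11].

Extrapolation accelerates proximal gradient methods for convex problems [3, 4]. Attouch and Cabot [2] treat general coefficient sequences under damping conditions. In continuous time, Cabot, Engler and Gadat [10] studied the loss of convergence caused by too little damping, and Smith [14] that caused by too much.

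Nonsmooth losses can be handled by smoothing [12]. For convex problems, a vanishing smoothing parameter gives the rate $O(1/k)$ for max-type functions [16]. For general smoothing functions it gives convergent iterates and the rate $o(\ln^\varsigma k/k)$, $\varsigma\in(1/2,1]$ [7]. Bian and Chen [5] applied smoothing to an exact relaxation of (1.1).

Wu, Bian and Xue [17] combined these techniques in the SFIHT algorithm, using
$$
\mu_1=\mu_0,\qquad \mu_k=\mu_0(k+1)^{-\sigma}\quad(k\ge2),\qquad \sigma\in(0,2),\tag{1.2}
$$
and extrapolation coefficients $0\le\beta_k<\sqrt{\mu_k/\mu_{k-1}}$. Their main theorem [17, Theorem 2.1] says that every accumulation point is a local minimizer, provided that
$$
\sigma\in\Big[\frac12,1\Big],\qquad \beta_k^2\le\Big(1-\frac1{2k^{1-\sigma}}\Big)\frac{\mu_k}{\mu_{k-1}}.\tag{1.3}
$$
It gives no rate. For one FISTA-type sequence, [17, Corollary 2.1] states the same conclusion for all $\sigma\in(0,2)$, with rate $O(\ln k/k)$ at $\sigma=1$.

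The later paper [8] also works under a sufficient condition on the coefficients, and reports convergence of the iterates and the rate $o(\ln^\varsigma k/k)$ for special schemes. Recent ADMM-type methods [6, 15] treat losses $h(Ax)$ for which the proximal map of $h$ is available. In that setting, Tao, Wu and Bian [15] obtain convergent iterates and the rate $o(1/k)$.

We determine how far (1.3) can be relaxed.

1. **No damping condition is needed.** The conclusion of [17, Theorem 2.1] holds for arbitrary admissible coefficients whenever $\mu_k\downarrow0$ and $\sum_k\mu_k=\infty$, with an explicit last-iterate bound (Theorem 2.1). If the box is bounded and $\sigma<1$, any $\beta_k\in[0,1]$ may be used (Theorem 2.2).
2. **This is optimal for SFIHT.** With a permitted setting of its safeguard, no choice of trial coefficients enlarges the range $\sigma\le1$ or improves the worst-case rate (Theorem 4.1). In particular, [17, Corollary 2.1] does not hold as stated.
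3. **A simpler algorithm goes further.** For a variant without the safeguard, we find the exact convergence condition for regular damping sequences (Theorem 2.3). We also prove the rate $O(1/k)$ for arbitrary coefficients in a band (Theorem 2.4).

The last rate needs only a smoothing function. It does not improve on the rate of [15] in the structured setting treated there.

It is known that evaluating the gradient at the extrapolated point dissipates energy; see Shi, Du, Jordan and Su [13]. Our main tool, Lemma 2.2, shows that this dissipation also controls the velocity, however irregular the coefficients are.

**Contents.** Section 2 describes and analyzes the two algorithms. Section 3 treats smooth losses. Section 4 gives the examples that prove sharpness, and Section 5 concludes.

**Notations.** We write $I(x)=\{i:x_i=0\}$, $\mathcal X_J=\{x\in\mathcal X:x_j=0\text{ for }j\in J\}$ and $t_+=\max\{t,0\}$. The projection onto a closed convex set $\Omega$ is $\Pi_\Omega$. The letter $C$ denotes positive constants independent of the iteration counter, and $a_k\asymp b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$.

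## 2 Numerical algorithms and their convergence analysis

### 2.1 Smoothing method and basic properties

**Definition 2.1** (cf. [5, 17]). A function $\tilde f:\mathbb R^n\times(0,\bar\mu]\to\mathbb R$ is a smoothing function of $f$, with constants $L_{\tilde f}>0$ and $\kappa\ge0$, if:

(i) each $\tilde f(\cdot,\mu)$ is convex and has an $(L_{\tilde f}/\mu)$-Lipschitz gradient;

(ii) for each $x\in\mathcal X$, the function $\tilde f(x,\cdot)$ is $\kappa$-Lipschitz and tends to $f(x)$ as $\mu\downarrow0$.

In [17], property (i) is stated on $\mathcal X$ but applied at extrapolated points, which may lie outside $\mathcal X$. We use it in the same way, and therefore state it on $\mathbb R^n$. The gradient consistency assumed in [17] will not be needed. By (ii), for $x\in\mathcal X$ and $\mu\le\mu'$,
$$
f(x)\le\tilde f(x,\mu)+\kappa\mu\le\tilde f(x,\mu')+\kappa\mu'\le f(x)+2\kappa\mu'.\tag{2.1}
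$$

Any minimizer $\bar x$ of $f$ on a set $\mathcal X_J$ is a local minimizer of (1.1). Indeed, a nearby feasible point either has the same support as $\bar x$, and so lies in $\mathcal X_J$, or has a larger support. In the second case the penalty increases by at least $\lambda$, while $f$ is continuous.

### 2.2 The SFIHT algorithm and a masked variant

Fix $x^0=x^1\in\mathcal X$, $L>L_{\tilde f}$ and a sequence $\bar\mu\ge\mu_0\ge\mu_1\ge\cdots>0$. For coefficients $\beta_k\ge0$, put
$$
\theta=1-\frac{L_{\tilde f}}L,\qquad s_k=\frac{\mu_k}L,\qquad \rho_k=\beta_k^2\frac{\mu_{k-1}}{\mu_k},\qquad d_k=1-\rho_k.
$$
We call $d_k$ the damping. Given an extrapolated point $y^k$, both algorithms solve
$$
\min_{x\in\mathcal X}\ G_k(x)+\lambda\|x\|_0,\tag{2.2}
$$
where
$$
G_k(x)=\tilde f(y^k,\mu_k)+\langle\nabla\tilde f(y^k,\mu_k),x-y^k\rangle+\frac{\|x-y^k\|^2}{2s_k}.
$$

This problem is separable [11]. Let $\xi^k=y^k-s_k\nabla\tilde f(y^k,\mu_k)$. The $i$th entry of a solution is $[\Pi_{\mathcal X}\xi^k]_i$ if
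$$
(\xi_i^k)^2-(\xi_i^k-[\Pi_{\mathcal X}\xi^k]_i)^2>2\lambda s_k.
$$
It is $0$ if the reverse strict inequality holds, and either value in case of equality. A nonzero entry $x_i$ is thus an endpoint of $[l_i,u_i]$ or satisfies $x_i^2\ge2\lambda s_k$. In both cases
$$
x_i^2\ge\nu s_k,\qquad \nu:=\min\{2\lambda,\ l_i^2/s_0,\ u_j^2/s_0:\ l_i\ne0,\ u_j\ne0\}>0.\tag{2.3}
$$

> **Algorithm 1 (SFIHT [17]).** For $k=1,2,\dots$, let $v^k=x^k-x^{k-1}$.
>
> **Step 1.** Choose $\beta_k$ with $\rho_k\le1$.
>
> **Step 2.** Set $y^k=x^k+\beta_kv^k$ and let $\bar x^{k+1}$ solve (2.2).
>
> **Step 3.** (3a) If $I(x^{k-1})=I(x^k)=I(\bar x^{k+1})$, accept $x^{k+1}=\bar x^{k+1}$.
>
> (3b) Otherwise repeat Step 2 with a new $\beta_k$ such that $\rho_k\le\theta/4$. Accept if $I(x^k)=I(\bar x^{k+1})$.
>
> (3c) Otherwise repeat Step 2 with a new $\beta_k$ such that $\rho_k\le\theta/(4+4\theta)$, and accept.

The version in [17] uses (1.2) and requires $\rho_k<1$. In the analysis, $\beta_k$ and $y^k$ always denote the accepted values.

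The second algorithm has no Step 3. It discards momentum only in the coordinates that enter or leave the support. Restricting extrapolation to the support has been used for smooth losses in [18, 19].

> **Algorithm 2 (masked SFIHT, or MSFIHT).** For $k=1,2,\dots$, let $v_i^k=x_i^k-x_i^{k-1}$ if $x_i^kx_i^{k-1}\ne0$, and $v_i^k=0$ otherwise.
>
> **Step 1.** Choose $\beta_k$ with $\rho_k\le1$.
>
> **Step 2.** Set $y^k=x^k+\beta_kv^k$ and let $x^{k+1}$ solve (2.2).

In either algorithm, the coefficients may depend on the whole history.

### 2.3 Convergence analysis

Define
$$
g^k=\frac{y^k-x^{k+1}}{s_k},\qquad T_k=\frac{\|v^k\|^2}{2s_{k-1}},\qquad P_k=\tilde f(x^k,\mu_{k-1})+\kappa\mu_{k-1}+\lambda\|x^k\|_0.
$$
Following the idea of [17], we use an energy whose kinetic weight depends on support changes:
$$
H_k=P_k+\chi_kT_k.
$$
Here $\chi_k=\theta/4$ for SFIHT when $I(x^{k-1})\ne I(x^k)$, and $\chi_k=1$ in all other cases. Let $\iota_k=1$ if $x_i^k=0\ne x_i^{k+1}$ for some $i$, and $\iota_k=0$ otherwise.

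The next three lemmas apply to both algorithms. For later use, they allow any $\beta_k\in[0,1]$ in Step 1.

**Lemma 2.1.** *The following statements hold.*

(i) *For every $k\ge1$,*
$$
H_{k+1}+\frac\theta4s_k\|g^k\|^2+\frac{\theta\nu}{24}\iota_k\le H_k+(\rho_k-1)_+T_k.\tag{2.4}
$$

(ii) *If $\rho_k\le1$ for all $k$, then $I(x^k)$ is eventually constant, and all iterates lie in the compact set*
$$
\Omega_0=\{x\in\mathcal X:f(x)\le F(x^1)+2\kappa\mu_0\}.
$$

*Proof.* (i) The descent lemma gives
$$
\tilde f(x^{k+1},\mu_k)\le G_k(x^{k+1})-\frac\theta2s_k\|g^k\|^2.\tag{2.5}
$$
For any index set $J$, the point $z=\Pi_{\mathcal X_J}\xi^k$ minimizes $G_k$ on $\mathcal X_J$. By strong convexity of $G_k$ and convexity of $\tilde f(\cdot,\mu_k)$,
$$
G_k(z)\le\tilde f(x,\mu_k)+\frac{\|x-y^k\|^2-\|x-z\|^2}{2s_k}\qquad(x\in\mathcal X_J).\tag{2.6}
$$
Take $J=I(x^k)$ and $x=x^k$. Then $\|z\|_0\le\|x^k\|_0$, and $z_i=x_i^{k+1}$ whenever $x_i^kx_i^{k+1}\ne0$. Comparing $x^{k+1}$ with $z$ in (2.2) and using (2.1), we obtain
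$$
P_{k+1}+\frac1{2s_k}\sum_{i:\,x_i^kx_i^{k+1}\ne0}(x_i^{k+1}-x_i^k)^2+\frac\theta2s_k\|g^k\|^2\le P_k+\rho_kT_k.\tag{2.7}
$$

*Case 1: MSFIHT.* The middle term of (2.7) is $T_{k+1}$. If coordinate $i$ enters the support, then $y_i^k=0$, so $s_k\|g^k\|^2\ge\nu$ by (2.3). This gives (2.4).

*Case 2: SFIHT with $I(x^k)=I(x^{k+1})$.* The middle term is again $T_{k+1}$. If $\chi_k=\theta/4$, then (3a) was not used, so $\rho_k\le\chi_k$. Hence (2.4) holds for both values of $\chi_k$.

*Case 3: SFIHT with $I(x^k)\ne I(x^{k+1})$.* The point was accepted in (3c), so $(1+\theta)\rho_k\le\theta/4$. The inequality $\frac12\|a-b\|^2\ge\frac13\|a\|^2-\|b\|^2$, with $a=v^{k+1}$ and $b=\beta_kv^k$, gives
$$
\tfrac14s_k\|g^k\|^2\ge\tfrac13T_{k+1}-\rho_kT_k.
$$
Dropping the middle term of (2.7), we get
$$
P_{k+1}+\frac\theta3T_{k+1}+\frac\theta4s_k\|g^k\|^2\le P_k+\frac\theta4T_k\le H_k.
$$
Since $\chi_{k+1}=\theta/4$ and $T_{k+1}\ge\nu\iota_k/2$, this proves (2.4).

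(ii) By (2.1) and (2.4), $f(x^k)\le H_k\le H_1\le F(x^1)+2\kappa\mu_0$. As $f$ is bounded below on $\mathcal X$, also $\sum_k\iota_k<\infty$. Eventually the support can only shrink, so it becomes constant. ∎

Let $\Omega$ be a compact set of diameter $D$ containing all iterates, and define
$$
V_k=\max_{w\in\Omega}\langle v^k,w-x^k\rangle\in[0,D^2].
$$
This is the speed multiplied by the room left in the direction of motion. It is nonnegative and positively homogeneous in $v^k$, so multiplying $v^k$ by a number in $[0,1]$ cannot increase it.

**Lemma 2.2.** *If $v^{k+1}=x^{k+1}-x^k$, or if $\Omega$ is a box, then*
$$
\|v^{k+1}\|^2\le V_k-V_{k+1}+Ds_k\|g^k\|.\tag{2.8}
$$

*Proof.* In the first case $v^{k+1}=\beta_kv^k-s_kg^k$, and hence
$$
V_{k+1}+\|v^{k+1}\|^2=\max_{w\in\Omega}\langle v^{k+1},w-x^k\rangle\le\beta_kV_k+Ds_k\|g^k\|.
$$
Now use $\beta_kV_k\le V_k$.

If $\Omega$ is a box with side lengths $D_i$, then $V_k$ is a sum of nonnegative coordinate terms. The same computation applies to each coordinate with $v_i^{k+1}=x_i^{k+1}-x_i^k$, with error $D_is_k|g_i^k|$. In every other coordinate $v_i^{k+1}=0$, so its contribution to $V_{k+1}+\|v^{k+1}\|^2$ vanishes. Summing and applying the Cauchy–Schwarz inequality gives (2.8). ∎

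Suppose now that $K\ge1$ and $I(x^k)=I$ for all $k\ge K-1$. We take $\Omega=\Omega_0$, except in Theorem 2.2, where $\Omega=\mathcal X$. Let $x^*$ be any minimizer of $f$ on $\mathcal X_I$. It belongs to $\Omega$. For $k\ge K$, put
$$
F_\star=f(x^*)+\lambda(n-|I|),\qquad E_k=P_k+T_k-F_\star,\qquad q_k=\frac{\langle v^k,x^k-x^*\rangle}{\sqrt{s_{k-1}}}.
$$
Then
$$
0\le F(x^k)-F_\star\le E_k-T_k,\qquad |q_k|\le D\sqrt{2T_k}.\tag{2.9}
$$
If $E_k\to0$, then $F(x^k)\to F_\star$, and every accumulation point minimizes $f$ on $\mathcal X_I$. Every accumulation point is then a local minimizer of (1.1).

**Lemma 2.3.** *For $k\ge K$,*
$$
E_{k+1}\le E_k-d_kT_k-\frac\theta2s_k\|g^k\|^2,\tag{2.10}
$$
$$
s_k(E_{k+1}-2\kappa\mu_k)\le\frac12(V_k-V_{k+1})+\frac52Ds_k\|g^k\|.\tag{2.11}
$$
*If $\rho_k\le1$, then also*
$$
\sqrt{s_k}\,(E_{k+1}-2\kappa\mu_k)\le q_k-q_{k+1}+d_k|q_k|+\sqrt{s_k}\,(T_k+2T_{k+1}).\tag{2.12}
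$$

*Proof.* Inequality (2.10) is (2.7). Since $x^{k+1}=\Pi_{\mathcal X_I}\xi^k$, inequalities (2.1), (2.5) and (2.6) give
$$
s_k(P_{k+1}-F_\star-2\kappa\mu_k)\le\tfrac12\|y^k-x^*\|^2-\tfrac12\|x^{k+1}-x^*\|^2.\tag{2.13}
$$

The right side equals $s_k\langle g^k,x^{k+1}-x^*\rangle+\frac12s_k^2\|g^k\|^2$. It is at most $2Ds_k\|g^k\|$, because $s_k\|g^k\|\le\|v^k\|+\|v^{k+1}\|\le2D$. Adding one half of (2.8) proves (2.11).

Expanding around $x^k$, we see that the right side of (2.13) also equals
$$
\sqrt{s_k}\,(\sqrt{\rho_k}\,q_k-q_{k+1})+s_k(\rho_kT_k+T_{k+1}).
$$
Add $s_kT_{k+1}$ to both sides of (2.13), divide by $\sqrt{s_k}$, and use $0\le1-\sqrt{\rho_k}\le d_k$. This proves (2.12). ∎

#### 2.3.1 Convergence for arbitrary extrapolation coefficients

Write $S_N=\sum_{k=K}^Ns_k$, with $S_{K-1}=0$.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by SFIHT or MSFIHT with any admissible coefficients.*

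(i) *For every $N\ge K$,*
$$
0\le F(x^{N+1})-F_\star\le\frac{19D^2}{\theta S_N}+\frac{2\kappa}{S_N^2}\sum_{k=K}^N(S_k^2-S_{k-1}^2)\mu_k.\tag{2.14}
$$

(ii) *If $\mu_k\to0$ and $\sum_k\mu_k=\infty$, then $F(x^k)\to F_\star$, and every accumulation point of $\{x^k\}$ is a local minimizer of (1.1).*

(iii) *Under (1.2), statement (ii) applies for every $\sigma\in(0,1]$, and*
$$
F(x^k)-F_\star=\begin{cases}O(k^{-\min\{\sigma,1-\sigma\}}),&0<\sigma<1,\\ O(1/\ln k),&\sigma=1.\end{cases}
$$

*Proof.* (i) Let $\omega_k=S_k+S_{k-1}$, so that $S_k^2-S_{k-1}^2=\omega_ks_k$. Multiply (2.10) by $S_{k-1}^2$ and (2.11) by $\omega_k$, and add. Since $d_k\ge0$,
$$
\begin{aligned}
S_k^2E_{k+1}-S_{k-1}^2E_k\le{}&2\kappa\omega_ks_k\mu_k+\frac{\omega_k}2(V_k-V_{k+1})\\
&+\frac52D\omega_ks_k\|g^k\|-\frac\theta2S_{k-1}^2s_k\|g^k\|^2.
\end{aligned}\tag{2.15}
$$
Put $t=S_{k-1}\|g^k\|$. As $\omega_k=2S_{k-1}+s_k$ and $s_k\|g^k\|\le2D$, the second line is at most
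$$
s_k\Big(5D^2+5Dt-\frac\theta2t^2\Big)\le s_kD^2\Big(5+\frac{25}{2\theta}\Big).
$$
The weights $\omega_k$ increase and $0\le V_k\le D^2$, so summation by parts gives
$$
\sum_{k=K}^N\omega_k(V_k-V_{k+1})\le\omega_ND^2\le2S_ND^2.
$$
Summing (2.15) therefore bounds $E_{N+1}$ by the right side of (2.14). Now use (2.9).

(ii) Since $S_N\to\infty$, the first term of this bound tends to zero. The second is $2\kappa$ times a weighted mean of a null sequence, in which the weight of each fixed index tends to zero. Hence $E_k\to0$.

(iii) If $\sigma<1$, then $S_N\asymp N^{1-\sigma}$ and $\omega_k\mu_k=O(k^{1-2\sigma})$. The sum in (2.14) is thus $O(S_N\max\{1,N^{1-2\sigma}\})$. If $\sigma=1$, then $S_N\asymp\ln N$ and $\omega_k\mu_k$ is bounded, so the sum is $O(S_N)$. ∎

On a bounded box, even the restriction $\rho_k\le1$ can be removed, although the energy may then increase.

**Theorem 2.2.** *Let $\mathcal X$ be bounded, and let (1.2) hold with $\sigma\in(0,1)$. In either algorithm, allow any $\beta_k\in[0,1]$ in Step 1. Then the support is eventually constant, every accumulation point is a local minimizer, and*
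$$
F(x^k)-F_\star=O(k^{-\min\{\sigma,1-\sigma\}}).
$$

*Proof.* Take $\Omega=\mathcal X$, so that (2.8) holds for all $k$. Since $\rho_{k+1}-1\le\mu_k/\mu_{k+1}-1\le C/k$,
$$
(\rho_{k+1}-1)_+T_{k+1}\le Ck^{\sigma-1}\|v^{k+1}\|^2.\tag{2.16}
$$
Let $R_N=\sum_{k=1}^Ns_k\|g^k\|^2$. Multiply (2.8) by the decreasing weights $k^{\sigma-1}$ and sum. As $V_1=0$ and $\sum_kk^{2\sigma-2}s_k<\infty$, we get
$$
\sum_{k=1}^Nk^{\sigma-1}\|v^{k+1}\|^2\le D\sum_{k=1}^Nk^{\sigma-1}s_k\|g^k\|\le C\sqrt{R_N}.
$$
Summing (2.4), with $T_1=0$, now yields
$$
\frac\theta4R_N+\frac{\theta\nu}{24}\sum_{k=1}^N\iota_k\le H_1-\min_{\mathcal X}f+C\sqrt{R_N}.
$$
Thus $R_N$ and $\sum_{k\le N}\iota_k$ are bounded, and the support is eventually constant.

We repeat the proof of Theorem 2.1. The right side of (2.15) gains the term $S_{k-1}^2(\rho_k-1)_+T_k$. By (2.16), (2.8) and $S_k^2k^{\sigma-1}\le C\omega_k$, the sum of these terms over $K\le k\le N$ is at most
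$$
C\sum_{k=K}^N\omega_k\big(V_k-V_{k+1}+Ds_k\|g^k\|\big).
$$
This only enlarges the coefficients $\frac12$ and $\frac52$ in the summed form of (2.15). Hence $E_{N+1}$ obeys the bound in (2.14) with another constant in place of $19$, and the claims follow. ∎

Under the original hypothesis (1.3), the conclusion can also be strengthened. The argument is that of Alvarez and Attouch [1], with weights.

**Corollary 2.1.** *If (1.2) and (1.3) hold with $\sigma>2/3$, then the whole sequence generated by either algorithm converges to a local minimizer.*

*Proof.* All accepted coefficients, including those from Step 3, satisfy $d_k\ge\frac12k^{\sigma-1}$. Hence $\beta_k\le1-\frac14k^{\sigma-1}$, and (2.10) gives $\sum_kk^{2\sigma-1}\|v^k\|^2<\infty$.

By Theorem 2.1, we may take $x^*$ to be an accumulation point. Set $h_k=\frac12\|x^k-x^*\|^2$ and $\Delta_k=(h_k-h_{k-1})_+$. For $k\ge K$,
$$
\tfrac12\|y^k-x^*\|^2=h_k+\beta_k(h_k-h_{k-1})+\tfrac12(\beta_k+\beta_k^2)\|v^k\|^2.
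$$
So (2.13) gives $\Delta_{k+1}\le\beta_k\Delta_k+e_k$, where $e_k=\|v^k\|^2+2\kappa s_k\mu_k$. Because $\sigma>2/3$, we have $\sum_kk^{1-\sigma}e_k<\infty$. For large $k$,
$$
k^{1-\sigma}\Delta_{k+1}\le\Big((k-1)^{1-\sigma}-\frac18\Big)\Delta_k+k^{1-\sigma}e_k.
$$
Therefore $\sum_k\Delta_k<\infty$, and $h_k$ converges. Its limit is zero, since $x^*$ is an accumulation point. ∎

#### 2.3.2 A necessary and sufficient condition

MSFIHT always accepts the coefficient chosen in Step 1. Momentum can therefore compensate for summable smoothing parameters.

We call the damping *regular* if $d_k/\sqrt{\mu_k}\asymp\gamma_k$ for some nonnegative monotone sequence $\gamma_k$. This covers all power laws and permits arbitrary fluctuations by bounded factors.

**Theorem 2.3.** *Fix $L>L_{\tilde f}$, a sequence $\mu_k\downarrow0$, and coefficients with $\rho_k\le1$ and regular damping. The following are equivalent.*

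(a) *For every problem (1.1), every smoothing function with constant $L_{\tilde f}$ and every initial point, all accumulation points of MSFIHT are local minimizers.*

(b) *With the convention $\mu_k/0=\infty$,*
$$
\sum_{k=1}^\infty\Big(\mu_k+\min\Big\{d_k,\frac{\mu_k}{d_k}\Big\}\Big)=\infty.\tag{2.17}
$$

*Proof.* A bounded nondecreasing $\gamma_k$ may be replaced by a constant. We are therefore in one of two cases:

- **Case A:** $\gamma_k$ is nonincreasing. Put $a_k=\gamma_k$.
- **Case B:** $\gamma_k$ increases to infinity. Put $a_k=1/\gamma_k$ for large $k$.

In both cases $a_k$ is nonincreasing, and
$$
a_k\sqrt{s_k}\asymp\min\{d_k,\mu_k/d_k\}.\tag{2.18}
$$
In particular, $a_k\sqrt{s_k}\le Cd_k$ and $a_kd_k\le C\sqrt{s_k}$ for large $k$.

Assume (b). If $\sum_k\mu_k=\infty$, Theorem 2.1 applies. Otherwise $\sum_ka_k\sqrt{s_k}=\infty$. By (2.10), $E_k$ decreases to a limit $E\ge0$, and
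$$
\sum_k\big(d_kT_k+s_k\|g^k\|^2\big)<\infty.
$$
Suppose that $E>0$. We have
$$
d_k|q_k|\le\frac E4\sqrt{s_k}+\frac{2D^2d_k^2T_k}{E\sqrt{s_k}},\qquad T_{k+1}\le2T_k+s_k\|g^k\|^2.
$$
Multiplying (2.12) by $a_k$ gives, for large $k$,
$$
\frac E2a_k\sqrt{s_k}\le a_k(q_k-q_{k+1})+C\big(d_kT_k+s_k\|g^k\|^2\big).
$$
The right side has bounded partial sums, because $q_k$ is bounded and $a_k$ is nonincreasing. The left side does not. Hence $E=0$, which proves (a).

If (b) fails, Example 4.2 shows that (a) fails. ∎

For instance, if $\mu_k\asymp k^{-\sigma}$ and $d_k\asymp k^{-b}$, then (2.17) holds exactly when $\sigma\le1$ or $\sigma-1\le b\le1$.

#### 2.3.3 Convergence rate of the objective function values

**Theorem 2.4.** *Run MSFIHT with (1.2). Let $b\in[0,1]$ and $r:=\min\{\sigma,1+b-\sigma\}>0$. If*
$$
\liminf_{k\to\infty}kd_k>3r\qquad\text{and}\qquad d_k=O(k^{-b}),
$$
*then every accumulation point is a local minimizer, and $F(x^k)-F_\star=O(k^{-r})$.*

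*In particular, the rate is $O(1/k)$ if $\sigma=1$ and, for some $\alpha_2\ge\alpha_1>2$ and all large $k$,*
$$
1-\frac{\alpha_2}k\le\beta_k\le1-\frac{\alpha_1}k.\tag{2.19}
$$

*Proof.* Choose $\alpha>r$ with $3\alpha<\liminf_kkd_k$. Put
$$
\pi_k=(k+1)^\alpha-k^\alpha,\qquad \omega_k=\frac{\pi_k}{\sqrt{s_k}},\qquad \Phi_k=k^\alpha E_k+\omega_{k-1}q_k-2\pi_{k-1}T_k.
$$
Adding $k^\alpha$ times (2.10) and $\omega_k$ times (2.12), we obtain
$$
\Phi_{k+1}-\Phi_k\le2\kappa\pi_k\mu_k+\big(|\omega_k-\omega_{k-1}|+\omega_kd_k\big)|q_k|-\big(k^\alpha d_k-\pi_k-2\pi_{k-1}\big)T_k.
$$

We have $\omega_k\asymp k^{\alpha-1+\sigma/2}$ and $|\omega_k-\omega_{k-1}|=O(\omega_k/k)=O(\omega_kd_k)$. Also $\pi_k+2\pi_{k-1}\sim3\alpha k^{\alpha-1}$, so the last bracket is eventually at least $\delta k^\alpha d_k$ for some $\delta>0$. By (2.9), for large $k$,
$$
\begin{aligned}
\Phi_{k+1}-\Phi_k&\le Ck^{\alpha-1-\sigma}+d_k\big(C\omega_k\sqrt{T_k}-\delta k^\alpha T_k\big)\\
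&\le Ck^{\alpha-1-\sigma}+Cd_k\omega_k^2k^{-\alpha}\le Ck^{\alpha-1-r}.
\end{aligned}
$$
Hence $\Phi_k\le Ck^{\alpha-r}$.

On the other hand, $T_k\le E_k$ and Young's inequality give, for large $k$,
$$
\Phi_k\ge\tfrac12k^\alpha E_k-C\omega_k^2k^{-\alpha}\ge\tfrac12k^\alpha E_k-Ck^{\alpha-(2-\sigma)}.
$$
Since $r\le2-\sigma$, it follows that $E_k=O(k^{-r})$.

Finally, (2.19) with $\sigma=1$ gives $d_k=O(1/k)$ and $\liminf_kkd_k\ge2\alpha_1-1>3$. So we may take $b=r=1$. ∎

## 3 The case of a smooth loss function

Suppose that $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^n$. Take $\tilde f=f$, $\kappa=0$, $\bar\mu=\mu_k=1$ and $L_{\tilde f}=L_f$. Step 1 then allows every $\beta_k\in[0,1]$. The choice $\beta_k=(k-1)/(k+\alpha-1)$ in Algorithm 1 gives the FIHT algorithm, which is analyzed in [17] for $\alpha>3$.

**Theorem 3.1.** *In this setting, for either algorithm and arbitrary $\beta_k\in[0,1]$ in Step 1,*
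$$
0\le F(x^{N+1})-F_\star\le\frac{19LD^2}{\theta(N-K+1)}\qquad(N\ge K).
$$
*Every accumulation point is a local minimizer whose nonzero entries have modulus at least $\sqrt{\nu/L}$.*

*Proof.* Apply (2.14) with $S_N=(N-K+1)/L$ and $\kappa=0$. Every accumulation point then minimizes $f$ on $\mathcal X_I$. The bound on its entries follows by passing to the limit in (2.3). ∎

Table 1 collects the results, including the negative one proved in the next section.

**Table 1.** Summary of convergence results.

| Algorithm | Smoothing | Coefficients in Step 1 | Accumulation points are local minimizers | $F(x^k)-F_\star$ |
|---|---|---|---|---|
| Both | $0<\sigma<1$ | any with $\rho_k\le1$; any in $[0,1]$ if $\mathcal X$ is bounded | yes | $O(k^{-\min\{\sigma,1-\sigma\}})$ |
| Both | $\sigma=1$ | any with $\rho_k\le1$ | yes | $O(1/\ln k)$ |
| SFIHT | $1<\sigma<2$ | every rule | can fail | – |
| MSFIHT | $\mu_k\downarrow0$ | regular damping | exactly under (2.17) | – |
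| MSFIHT | $\sigma=1$ | any satisfying (2.19) | yes | $O(1/k)$ |
| Both | smooth loss | any in $[0,1]$ | yes | $O(1/k)$ |

## 4 Examples showing sharpness

The derivation of [17, Corollary 2.1] assumes that, once the support is constant, SFIHT always accepts in (3a). However, a rejected trial point may have a different support. The first example uses this to trigger the safeguard indefinitely.

**Theorem 4.1.** *Fix $L>L_{\tilde f}>0$, $\mu_0>0$ and $\sigma\in(0,2)$. Run SFIHT with (1.2) and the permitted choice $\beta_k=0$ in (3b). There is a family of problems in $\mathbb R^2$, with common $\mathcal X$, $\lambda$, $\kappa$ and $x^1$, on which the support never changes. The following statements hold for all admissible choices in Step 1.*

(i) *If $\sigma>1$, then for some member of the family no accumulation point is a local minimizer.*

(ii) *If $\sigma\le1$, there is $c_0>0$ such that, for each $N$, some member satisfies*
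$$
F(x^{N+1})-F_\star\ge c_0\Big(\mu_N+\frac1{S_N}\Big),\qquad S_N=\sum_{k=1}^Ns_k.
$$

(iii) *If $\sigma=1$ and $\delta\in(0,1)$, some member satisfies $\liminf_kk^\delta(F(x^k)-F_\star)>0$.*

Parts (i) and (ii) show that the range and the worst-case rates in Theorem 2.1(iii) are exact. Parts (i) and (iii) contradict, respectively, parts (i) and (ii) of [17, Corollary 2.1]. They do not affect [17, Theorem 2.1], and we make no claim about the algorithms of [8].

**Example 4.1.** Let $p=2/\sigma>1$, $\bar\mu=\mu_0$, and
$$
\mathcal X=[0,1]\times[0,4],\qquad x^1=(1,3),\qquad \lambda=\frac L{8\mu_0}.
$$
The threshold at iteration $k$ is $\tau_k:=\sqrt{2\lambda s_k}=\frac12\sqrt{\mu_k/\mu_0}$. For $m\in[0,\frac12]$, define
$$
\phi(t,m)=\int_0^t\operatorname{median}\{m,w,1\}^{p-1}\,dw.
$$
For $0<\epsilon\le c$, set
$$
f(x)=c\,\phi(x_1,0)+\frac\epsilon2(x_2-2)^2,\qquad
\tilde f(x,\mu)=c\,\phi\Big(x_1,\frac\mu{2\mu_0}\Big)+\frac\epsilon2(x_2-2)^2.
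$$

For $m>0$, the derivative $\partial_t\phi$ is nondecreasing and $(p-1)/m$-Lipschitz in $t$. For $t\ge0$, the function $\phi(t,\cdot)$ is $(p-1)$-Lipschitz. So for small $c$, Definition 2.1 holds with the prescribed $L_{\tilde f}$ and with $\kappa=c(p+2)/\mu_0$. Moreover, $\tilde f$ and $\nabla\tilde f$ converge locally uniformly to $f$ and $\nabla f$, so the definition in [17] is satisfied too. Note that
$$
\partial_1\tilde f(x,\mu_k)=cx_1^{p-1}\qquad\text{for }x_1\in[\tau_k,1].
$$

*Proof of Theorem 4.1.* We first show that, for small fixed $c$, all iterates have full support. Suppose this holds up to $x^k$, so that both entries of $x^k$ are at least $\tau_{k-1}$. Consider the step with $\beta_k=0$, and write $t=x_1^k$, so that $\xi_1^k=t-cs_kt^{p-1}$.

- If $t\ge2\tau_{k-1}$, then $cs_kt^{p-1}\le cs_k<\tau_k$ for small $c$.
- If $t<2\tau_{k-1}$, then $k\ge2$. Both $s_k\tau_{k-1}^{p-1}$ and $\tau_{k-1}-\tau_k$ are positive and of exact order $k^{-1-\sigma/2}$. Hence $cs_kt^{p-1}<\tau_{k-1}-\tau_k$ for small $c$, uniformly in $k$.

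In both cases $\xi_1^k>\tau_k$. The entry $\xi_2^k$ lies between $x_2^k$ and $2$, so it also exceeds $\tau_k$. Thus either (3a) or (3b) accepts a point of full support. We may therefore take $K=1$, and $F_\star=2\lambda$.

Next we bound the total effect of momentum. Define $\ell_0=0$ and $\ell_k=s_k+\beta_k\ell_{k-1}$, using the accepted coefficients. By induction, $\tau_k\le x_1^{k+1}\le y_1^k\le x_1^k\le1$ and
$$
x_1^k-x_1^{k+1}=\beta_k(x_1^{k-1}-x_1^k)+cs_k(y_1^k)^{p-1}\ge c\,\ell_k(x_1^{k+1})^{p-1}.
$$
By (2.9) and (2.10), $\|v^{k+1}\|\le\sqrt{2s_kE_1}\le C\tau_k$. Hence $x_1^k\le Cx_1^{k+1}$, and
$$
\sum_{k=1}^N\ell_k\le C\sum_{k=1}^N\frac{x_1^k-x_1^{k+1}}{(x_1^k)^{p-1}}\le C\int_{\tau_N}^1t^{1-p}\,dt\le C_1S_N.\tag{4.1}
$$
For the last inequality, both sides have order $1$, $\ln(N+1)$ or $N^{1-\sigma}$ according as $\sigma>1$, $\sigma=1$ or $\sigma<1$. The constant $C_1$ depends neither on $\epsilon$ nor on the coefficients.

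In the second coordinate, $|y_2^k-2|\le6$. Thus $|v_2^{k+1}|\le\beta_k|v_2^k|+6\epsilon s_k$, and so $|v_2^{k+1}|\le6\epsilon\ell_k$. With
$$
\epsilon=\min\{c,(12C_1S_N)^{-1}\},
$$
inequality (4.1) gives $x_2^k\ge5/2$ for all $k\le N+1$.

(i) If $\sigma>1$, this choice is possible with $N=\infty$. Every accumulation point has second entry at least $5/2$, and slightly decreasing that entry decreases $F$.

(ii) The same choice gives $F(x^{N+1})-F_\star\ge\epsilon/8$, which is of order $1/S_N$.

To obtain the term $\mu_N$, take instead $\epsilon=c\mu_N/\mu_0$ in $f$, and replace $\epsilon$ in $\tilde f$ by $c(\mu_N-\mu)_+/\mu_0$. This is a smoothing function with the same constants, and the support argument is unchanged. Now $x_2^k=3$ for $k\le N+1$, so $F(x^{N+1})-F_\star\ge c\mu_N/(2\mu_0)$. The worse of the two instances proves (ii).

(iii) Here $p=2$. Take $\epsilon=\delta c$, and put $z_k=x_2^k-2$, $r_k=x_1^{k+1}/x_1^k$ and $r_k'=z_{k+1}/z_k$. Then $r_0=r_0'=1$ and
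$$
r_k=(1-cs_k)\big(1-\beta_k(r_{k-1}^{-1}-1)\big),
$$
with both factors in $(0,1]$.

We claim that $r_k^\delta\le r_k'\le1$. Assume this up to $k-1$. Bernoulli's inequality gives $1-\delta cs_k\ge(1-cs_k)^\delta$ and
$$
1-\beta_k\Big(\frac1{r_{k-1}'}-1\Big)\ge1-\delta\beta_k\Big(\frac1{r_{k-1}}-1\Big)\ge\Big(1-\beta_k\Big(\frac1{r_{k-1}}-1\Big)\Big)^\delta.
$$
Multiplying these inequalities shows that $(\xi_2^k-2)/z_k\in[r_k^\delta,1]$. The projection is therefore inactive, and the claim follows.

Consequently $z_k\ge(x_1^k)^\delta\ge\tau_{k-1}^\delta$, and
$$
F(x^k)-F_\star\ge\frac{\delta c}2\tau_{k-1}^{2\delta}\asymp k^{-\delta}.\qquad∎
$$

**Example 4.2** (necessity in Theorem 2.3). Suppose that the series (2.17) converges. Take
$$
\mathcal X=\mathbb R,\qquad f(x)=\tilde f(x,\mu)=\frac c2(x-2)^2,\qquad x^1=3,
$$
with $\bar\mu=\mu_0$, $0<c\le L_{\tilde f}/\mu_0$ and $2\lambda s_0<1$. Put
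$$
\vartheta_k=\sqrt{cs_k}<1,\qquad z_k=x^k-2,\qquad w_k=\frac{v^k}{\vartheta_{k-1}},\qquad \zeta_k=z_k+\mathrm iw_k\in\mathbb C.
$$
Write $\hat z_k=z_k+\vartheta_k\sqrt{\rho_k}\,w_k$. Without thresholding, the iteration is
$$
z_{k+1}=(1-\vartheta_k^2)\hat z_k,\qquad w_{k+1}=\sqrt{\rho_k}\,w_k-\vartheta_k\hat z_k.\tag{4.2}
$$
Direct expansion gives
$$
|\zeta_{k+1}|^2=z_k^2+(1-\vartheta_k^2)\big(\rho_kw_k^2-\vartheta_k^2\hat z_k^2\big)\le|\zeta_k|^2.
$$
So $|\zeta_k|\le1$ and $x^k\ge1$. Thresholding is therefore never active, and (4.2) describes MSFIHT. Moreover,
$$
|w_{k+1}|\le(1-d_k/2)|w_k|+2\vartheta_k.\tag{4.3}
$$
For each fixed $m$, it follows that $w_m=O(\sqrt c)$ and $\zeta_m\to1$ as $c\to0$.

*Case A.* Here $d_k=O(\sqrt{\mu_k})$, so $\sum_k(d_k+\mu_k)<\infty$. By (4.2), with an absolute constant $C$,
$$
|\zeta_{k+1}-e^{-\mathrm i\vartheta_k}\zeta_k|\le C(d_k+\vartheta_k^2)\le C(d_k+\mu_k/\mu_0).
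$$
Choose $m$ so that these bounds sum to at most $1/4$ over $k\ge m$. Then choose $c$ so small that $|\zeta_m-1|\le1/4$. With $\Theta_k=\sum_{j=m}^{k-1}\vartheta_j$, we obtain
$$
z_k\ge\cos\Theta_k-\tfrac12\qquad(k\ge m).
$$
If $\sum_k\sqrt{\mu_k}=\infty$, then $\Theta_k\to\infty$ with increments tending to zero, so $\limsup_k\cos\Theta_k=1$. Otherwise, decreasing $c$ ensures that $\Theta_k\le1/2$ for all $k$. In either case $\limsup_kz_k>0$.

*Case B.* By (2.18), $\sum_ka_k\sqrt{s_k}<\infty$. Also $a_kd_k\asymp\sqrt{s_k}$. Multiply (4.3) by the nonincreasing weights $a_k$ and sum from a large fixed $m$:
$$
\sum_{k\ge m}a_kd_k|w_k|\le2a_m|w_m|+4\sum_{k\ge m}a_k\vartheta_k=O(\sqrt c).
$$
Hence, as $c\to0$,
$$
\sum_{k\ge1}|x^{k+1}-x^k|=\sum_{k\ge1}\vartheta_k|w_{k+1}|\le\sum_{k\ge1}\big(\vartheta_k|w_k|+2\vartheta_k^2\big)=O(c).
$$
For small $c$, this gives $z_k\ge1/2$ for all $k$.

In both cases the iterates have an accumulation point greater than $2$, and such a point is not a local minimizer. This completes the proof of Theorem 2.3. ∎

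## 5 Conclusions

The convergence theorem of [17] needs no damping condition. It holds for all admissible extrapolation coefficients and every nonincreasing, nonsummable smoothing sequence tending to zero. For power schedules, the range $\sigma\le1$ and the rates in Theorem 2.1 are exact for SFIHT, because its safeguard can cancel the effect of any trial coefficients. Masking the momentum removes this obstruction and needs only one subproblem per iteration. For regular damping, the masked method has the exact convergence criterion (2.17), and it attains $O(1/k)$ throughout the band (2.19).

All our upper bounds count iterations from the last change of support, whose time we do not estimate. A convergence criterion for MSFIHT with summable smoothing parameters and irregular damping remains open.

## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9 (2001).
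2. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* 28 (2018).
3. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26 (2016).
4. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
5. W. Bian, X. Chen, A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. *SIAM J. Numer. Anal.* 58 (2020).
6. W. Bian, H. Tao, F. Wu, A safeguarded accelerated proximal ADMM algorithm for solving structured cardinality penalized optimization problems. arXiv:2610.14559 (2026).
7. W. Bian, F. Wu, Accelerated forward-backward method with fast convergence rate for nonsmooth convex optimization beyond differentiability. arXiv:2110.01454 (2021).
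8. W. Bian, F. Wu, Accelerated smoothing hard thresholding algorithms for $\ell_0$ regularized nonsmooth convex regression problem. *J. Sci. Comput.* 96 (2023).
9. T. Blumensath, M. Davies, Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14 (2008).
10. A. Cabot, H. Engler, S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361 (2009).
11. Z. Lu, Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. *Math. Program.* 147 (2014).
12. Y. Nesterov, Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005).
13. B. Shi, S. Du, M. Jordan, W. Su, Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195 (2022).
14. R. A. Smith, Asymptotic stability of $x''+a(t)x'+x=0$. *Quart. J. Math.* 12 (1961).
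15. H. Tao, F. Wu, W. Bian, Restarted fixed-point acceleration of proximal ADMM for capped-$\ell_1$ penalized optimization. arXiv:2610.21444 (2026).
16. Q. Tran-Dinh, Adaptive smoothing algorithms for nonsmooth composite convex minimization. *Comput. Optim. Appl.* 66 (2017).
17. F. Wu, W. Bian, X. Xue, Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem. arXiv:2104.13107 (2021).
18. Y. Yang, J. Yu, Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. *Proc. UAI* (2019).
19. X. Zhang, X. Zhang, A new proximal iterative hard thresholding method with extrapolation for $\ell_0$ minimization. *J. Sci. Comput.* 79 (2019).
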